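# One Probe per Weight: Coding Uniformly Random Neural Networks Within a Constant per Layer of the Structural Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $N$ nodes of a hidden layer can be reordered freely, so about $\log N!$ bits per layer need not be stored. Basu and Varshney obtain this saving with an arithmetic code, which has to be decoded during every inference. We show that weight sharing alone obtains it when the weights are independent and uniform on a fixed alphabet of size $q$. For $0\le r\le 2\log_qN$ we give an explicit list of at least $\log_qN!-r-2$ disjoint pairs of matrix entries. With probability $1-O(q^{-r}+N^{-1/2}\log N)$, the rows of a layer can be reordered so that the two weights in every pair are equal, and the order is found in expected polynomial time. This yields a lossless code with expected length within $O(1)$ of the entropy. After a header of expected constant length, each weight is read with one probe. In contrast, giving each node its own fixed-length record costs $\Theta(N\log\log N)$ extra bits. A non-explicit pattern stores most unlabeled bipartite graphs with one probe and constant redundancy. For binary weights of any fixed bias, we obtain polylogarithmic expected redundancy with $O(1)$ word probes in the cell-probe model.

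## I. Introduction

A compressed neural network is most useful if it can be run without being unpacked. Basu and Varshney [1] observed that the order of the nodes in a hidden layer carries no information about the computation. They coded an $N\times N$ layer, up to the order of its rows, within two bits of its entropy. Their inference algorithm decodes and re-encodes an arithmetic code as it runs, using $O(N)$ additional space. In their experiments it is roughly 40 to 55 times slower than uncompressed inference, and most of that time is spent in the coder. We ask how much of this cost is forced by the saving of $\log N!$ bits.

Earlier methods give up either length or access. Naor [2] stores data in the order of the vertices and represents every unlabeled graph with redundancy $O(N)$. The codes of Choi and Szpankowski [3] for random graphs, and of [1] for unlabeled bipartite graphs, also have an $O(N)$ term. Shuffle coding [4] attains the optimal rate for unordered objects but is decoded sequentially. Sorting the rows and storing their leading bits in an Elias–Fano structure [5] gives constant-time access with redundancy $O(N)$, which the select structure of [6] lowers to $N/\mathrm{polylog}\,N$. Freedom of labeling is also used in recent graph data structures [7]. We know of no earlier code for these objects that has constant-probe access and redundancy $N^{1-\Omega(1)}$.

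Our main construction is weight sharing, as in HashedNets [8]. There the shared weights are imposed before training and restrict the model. Here the pattern is fixed in advance, and a given network is moved into it by renaming its nodes. Searching over equivalent networks to help a compressor has been studied empirically [9], [10].

The main contribution is an explicit pattern that captures the whole saving, up to an additive constant, for uniformly random weights (Theorems 4 and 5). One probe per weight cannot be improved, and the length can be improved only by a constant. We also prove that, with fixed-length records, this length cannot be reached by coding the nodes separately (Theorem 2). Next, we store most unlabeled bipartite graphs with one probe and constant redundancy, without an efficient encoder (Theorem 7). Finally, for arrays that are far from having a symmetry, we remove the cost of the labels from a given fixed-composition code while only doubling its probes (Theorem 9). This last result covers biased weights, but only counts probes. All results are asymptotic in $N$, and we report no experiments.

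### A. Overview

Sec. II describes the model. Sec. III gives the lower bounds, the pattern, and the inference algorithm for one layer. Sec. IV treats unlabeled bipartite graphs, and Sec. V treats nonuniform weights. Sec. VI assembles deep networks, and Sec. VII concludes. Two counting lemmas are proved in the Appendix.

## II. Network Structure and Memory Model

As in [1], a network has $K$ layers of $N$ nodes. Weights take $q\ge2$ values, one of which may mean "no edge." Each of the $K-1$ weight matrices has a row for each receiving node. A matrix up to row permutations is a *partially-labeled bipartite graph*. A matrix up to row and column permutations is an *unlabeled bipartite graph*.

A code *stores* $X$ if the decoder recovers the entries of one matrix equivalent to $X$. Memory consists of cells, and a *probe* reads one cell. Except in Sec. V, a cell holds one of $q$ symbols and lengths are counted in cells. *Redundancy* is length minus the entropy of the equivalence class.

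**Definition 1.** A *tie* is a pair of matrix positions. A *pattern* is a set of ties that forms a forest. A matrix *fits* the pattern if the two entries of every tie are equal.

A matrix that fits a pattern of $k$ ties can be stored with $k$ fewer cells, using one cell per tree. Each entry is then read with one probe, at an address that does not depend on the matrix.

We write $[n]=\{1,\dots,n\}$ and $(n)_f=n(n-1)\cdots(n-f+1)$. Constants depend only on the fixed parameters, and $N$ is large.

## III. Storing Partially-Labeled Bipartite Graphs

### A. Lower Bounds

**Proposition 1.** *Let a group $G$ permute the $U$ entries of a random array $X$. The entropy of the orbit of $X$ is at least $H(X)-\log|G|$. If $X$ is uniform, a code with $U-k$ cells stores it with probability at most $|G|q^{-k}$.*

*Proof.* An orbit has at most $|G|$ elements, and each memory state represents at most one orbit. ∎

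So $\log_qN!$ is essentially the largest possible number of ties for a layer. We first show that coding the nodes separately falls short of it.

**Theorem 2.** *Suppose that row $i$ is decoded, in any way, from its own record of $\ell_i$ cells, with the $\ell_i$ fixed. The least value of $\sum_i\ell_i$ at which a uniform $N\times N$ layer can be stored with probability at least $1/2$ is*
$$N^2-\log_qN!+N\log_q\ln N\pm O(N).$$

*Proof.* Let $A_i\subseteq[q]^N$ be the range of the $i$th decoder. Its density $\mu_i$ is at most $q^{\ell_i-N}$. Storing $X$ requires assigning a different row of $X$ to each $A_i$. In particular $N\mu_i\ge1/2$.

Let $\lambda=(\ln N)/100$ and $I=\{i:\mu_i\le\lambda/N\}$, and suppose that $|I|\ge N^{0.9}$. Call a word *heavy* if it lies in more than $N^{0.3}$ of the sets $A_i$ with $i\in I$, and *light* otherwise. The expected number of heavy rows is at most $\lambda N^{0.7}$.

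Let $V$ count the $i\in I$ for which $A_i$ contains no light row. Then $\mathbb EV\ge|I|(1-\lambda/N)^N\ge N^{0.88}$. Changing one row changes $V$ by at most $N^{0.3}$, so the Efron–Stein inequality gives $\operatorname{Var}V\le N^{1.6}$. With probability $1-o(1)$, therefore, $V$ exceeds the number of heavy rows and no assignment exists. Hence $|I|<N^{0.9}$, and
$$\sum_i\ell_i\ge N^2-N\log_qN+(N-N^{0.9})\log_q\lambda-N^{0.9}.$$

For the upper bound, put each word in each $A_i$ independently with probability $2\ln N/N$. With probability $1-o(1)$, every $A_i$ has density at most $3\ln N/N$ and the rows of $X$ are distinct. For distinct rows, the incidence graph between rows and sets is a random bipartite graph, which has a perfect matching with probability $1-o(1)$ [11]. Fix the sets by averaging. ∎

### B. Lossless Compression Algorithm

We construct a pattern for $N\times M$ matrices, where $N^{1/2+\delta}\le M\le N$ for a fixed $\delta>0$. The positions will be filled from $N$ down to $1$. When position $i$ is filled, $i$ rows remain, so that position can afford about $\log_qi$ ties. The first two positions to be filled have no ties. This keeps the expected number of partial solutions at $\Theta(N^2)$, and the last position spends the surplus.

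Let $b=\lceil2\log_qN\rceil$ and $m=\lfloor M/(2b)\rfloor$, so that $m\ge N^{1/2+\delta/2}$. Fix an integer $0\le r\le b$. Put $k_1=b-r$ and $k_{N-1}=k_N=0$. Starting from $y_1=N^2$, define for $2\le i\le N-2$
$$k_i=\max\{\kappa\in\mathbb Z:\ q^\kappa N^2\le i\,y_{i-1}\},\qquad y_i=\lfloor i\,y_{i-1}/q^{k_i}\rfloor. \tag{1}$$
Then $N^2\le y_i<qN^2$, and $q^{k_i}$ lies between $1-N^{-2}$ and $1$ times $i\,y_{i-1}/y_i$. For every interval $I\subseteq[2,N-2]$ it follows that
$$\frac1{2q}\prod_{i\in I}i\ \le\ \prod_{i\in I}q^{k_i}\ \le\ q\prod_{i\in I}i. \tag{2}$$
Thus $0\le k_i\le b$, and $k=\sum_ik_i\ge\log_qN!-r-2$.

Name $2bm$ of the columns $L(j,c)$ and $R(j,c)$, for $j\in[b]$ and $c\in\mathbb Z_m$. Set
$$\chi_j(i)=\big(i+j\lfloor i/m\rfloor\big)\bmod m.$$

**Definition 2.** In the pattern $\mathcal P_r$, position $i$ *owns* $k_i$ ties. For $j\le k_i$, its $j$th tie joins
$$\text{the head }\big(i,\,L(j,\chi_j(i))\big)\quad\text{to the tail }\big(i+d,\,R(j,\chi_j(i))\big).$$
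Here $d=1$ if $j$ is odd or $i=1$, and $d=2$ otherwise. The ties that use a given pair of columns $L(j,c),R(j,c)$ form a *bundle*.

**Lemma 3.** *If $i\ne i'$, then $\chi_j(i)=\chi_j(i')$ for at most one $j\in[b]$. There is no such $j$ if $|i-i'|\le2$ or if $i,i'<m$. A bundle has at most $D=N/m+1$ ties.*

*Proof.* Let $v=\lfloor i/m\rfloor$ and $v'=\lfloor i'/m\rfloor$. If $v=v'$, equality never holds. This covers $i,i'<m$ and gives the bound $D$. If equality holds for $j\ne j'$, then $m$ divides $(j-j')(v-v')$. This number has absolute value at most $bN/m<m$, so $v=v'$, a contradiction. Finally, if $1\le i'-i\le2$, then $\chi_j(i')-\chi_j(i)$ is congruent to an integer between $1$ and $b+2<m$. ∎

Consequently the heads and tails of a bundle all lie in different rows, and $\mathcal P_r$ is a matching.

> **Algorithm 1: Compressing a layer.**
> 1. Fill positions $N,N-1,\dots,1$ with distinct rows of $X$ by depth-first search. Accept a row at position $i$ only if all ties owned by $i$ then hold.
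> 2. If a complete order is found, write the reordered matrix row by row, omitting the heads. Otherwise report failure.

**Theorem 4.** *Fix $q$ and $\delta>0$. Let $X$ be uniform in $[q]^{N\times M}$ with $N^{1/2+\delta}\le M\le N$, and let $0\le r\le b$. Algorithm 1 runs in expected time $O(N^4\log N)$. It fails with probability $O(q^{-r}+N^{-1/2}\log N)$, and otherwise uses at most $NM-\log_qN!+r+2$ cells.*

*Proof.* For $i\ge2$, the expected number of accepted fillings of positions $i,\dots,N$ is
$$\frac{N!}{(i-1)!}\,q^{-(k_i+\dots+k_N)}\le2qN^2$$
by (2). Each is extended in at most $N$ ways, at cost $O(\log N)$ each. This proves the time bound.

Let $Z$ be the number of row orders that fit. We bound its second moment, grouping overlaps into runs as is done for Hamilton cycles in random hypergraphs [12].

For a permutation $\pi$, let $\pi\mathcal P_r$ be the image of the pattern under $(i,a)\mapsto(\pi(i),a)$. The union of the two matchings, as a multigraph, consists of paths and alternating cycles. So $X$ fits both with probability $q^{-2k+\#\text{cycles}}$. Call a cycle *trivial* if it consists of a tie and its own image. This happens exactly when $\pi$ fixes both rows of the tie. Let $c(\pi)$ count the other cycles.

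Call $F\subseteq[N]$ *admissible* if each of its points has another point of $F$ within distance $2$. Let $e(F)$ count the ties with owner at least $2$ and both rows in $F$. The rows of every trivial cycle lie in the largest admissible set of fixed points of $\pi$. With $\pi$ uniform, we get
$$\frac{\mathbb EZ^2}{(\mathbb EZ)^2}\le\sum_{F\text{ admissible}}\frac{q^{\,e(F)+k_1\mathbf 1\{1,2\in F\}}}{(N)_{|F|}}\,\Gamma(F), \tag{3}$$
where $\Gamma(F)=\mathbb E[q^{c(\pi)}\mid\pi\text{ fixes }F\text{ pointwise}]$. Define
$$n'(F)=|[m,N]\setminus F|,\qquad\gamma(F)=\begin{cases}q^{10n'(F)}&\text{if }|F|\ge N-2\sqrt N,\\1&\text{otherwise.}\end{cases}$$

Since $bD=o(\sqrt N)$, Lemma 12 in the Appendix gives $\Gamma(\emptyset)=1+O(N^{-1/2})$. It also gives $\Gamma(F)\le2\gamma(F')$ whenever $F'\subseteq F$ and $F\setminus F'\subseteq\{1,2,3,4\}$. Lemma 13 shows that the sums
$$\Sigma_h=\sum_{\substack{\emptyset\ne F\subseteq[h+1,N]\\F\text{ admissible}}}\frac{\gamma(F)\,q^{e(F)}}{(N-h)_{|F|}} \tag{4}$$
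satisfy $\Sigma_0=O(N^{-1/2}\log N)$ and $\Sigma_2=O(1)$.

The nonempty sets in (3) that do not contain $\{1,2\}$ contribute at most $2\Sigma_0$. If $F\supseteq\{1,2\}$, delete $1$ and $2$, and then delete $3$ or $4$ if it has become isolated. The result $F'$ is admissible and arises from at most four sets $F$. Moreover $e(F)\le e(F')+k_2$, and $(N)_{|F|}\ge N(N-1)(N-2)_{|F'|}$. These sets therefore contribute
$$O\big(q^{k_1}N^{-2}(1+\Sigma_2)\big)=O(q^{-r}).$$
So (3) is $1+O(q^{-r}+N^{-1/2}\log N)$, and Chebyshev's inequality bounds $\Pr[Z=0]$ as claimed. ∎

By Proposition 1, no pattern with $\log_qN!+r$ ties succeeds with probability above $q^{-r}$. The threshold is thus located within a constant. We next remove the possibility of failure.

**Theorem 5.** *There is a prefix-free code that stores every $N\times N$ layer, in which each weight is read with one probe once a header has been read. For a uniform layer, the header has expected length $O(1)$ and the encoder takes expected polynomial time. The total expected length is at most $N^2-\log_qN!+O(1)$, which is within $O(1)$ of the entropy.*

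*Proof.* Take four disjoint groups of $\lfloor N/4\rfloor$ columns. Let $r^*$ be the least $r\le b$ for which Algorithm 1 succeeds on some group. The header gives $r^*$ in unary and names the group. The rows are then written in the order found, without that group's heads. If there is no such $r$, set $r^*=b+1$ and write $X$ uncompressed.

The groups are independent, so $\Pr[r^*>r]=O((q^{-r}+N^{-1/3})^4)$ for $r\le b$. Hence $\mathbb Er^*=O(1)$. The uncompressed case adds $O(N^{-4/3}\log N!)=o(1)$ to the expected length. Proposition 1 gives the comparison with the entropy. ∎

### C. Inference Algorithm

> **Algorithm 2: Inference on a compressed layer.** Read the header. For $i=1,\dots,N$:
> 1. Use (1) to update $k_i,k_{i+1},k_{i+2}$ and the starting addresses of rows $i,i+1,i+2$.
> 2. For each column $a$, read entry $(i,a)$, or its tail if it is a head. Add its weight times input $a$ to output $i$.
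> 3. Apply the activation function to output $i$.

**Proposition 6.** *Algorithm 2 returns a permutation of the layer's output in $O(N^2)$ operations. It never writes to the compressed data. Apart from the input and output vectors, it uses $O(1)$ words of $O(\log N)$ bits.*

*Proof.* Number the columns so that $L(j,\cdot)$ is the $j$th block of $m$ consecutive columns in its group. Row $i$ omits one entry from each of the first $k_i$ blocks, at offset $\chi_j(i)$. Given the row addresses, any address is therefore found in $O(1)$ operations. One step of (1) takes $O(\log N)$ operations on integers below $qN^3$. The entries read are those of the reordered matrix. ∎

## IV. Unlabeled Bipartite Graphs

Now $q=2$ and $G=S_N\times S_N$. In this case random ties reach the bound of Proposition 1.

**Theorem 7.** *Fix an integer $r\ge0$. There is a pattern of $k=\lfloor2\log_2N!\rfloor-r$ ties such that a uniform binary $N\times N$ matrix fits it, after a permutation of rows and columns, with probability at least $1-3\cdot2^{-r/2}-o(1)$.*

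*Proof.* Write the entries as $\pm1$. Choose all $2k$ endpoints independently and uniformly. The expected number of cycles is at most $\sum_{j\ge1}(2k/N^2)^j=o(1)$. So it suffices to bound the failure probability on average over the ties.

Fix $X$, with mean entry $\beta$, and let $\rho_g=N^{-2}\sum_uX_uX_{gu}$. A random tie holds in $X$ with probability $(1+\beta^2)/2$. It holds in both $X$ and $gX$ with probability $(1+2\beta^2+\rho_g^2)/4$. This is at most $1+\rho_g^2$ times the square of the first probability. By Chebyshev's inequality, the failure probability is at most $\mathbb E_g(1+\rho_g^2)^k-1$.

Now average over $X$. Write $\rho_g=\alpha+\zeta$, where $\alpha$ is the fraction of positions fixed by $g$. Split the moved positions $u$ into three classes, so that within each class the pairs $\{u,gu\}$ are disjoint. Hölder's inequality gives
$$\mathbb Ee^{\lambda\zeta}\le\exp\big(3\lambda^2(1-\alpha)/(2N^2)\big),$$
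and hence $\mathbb Ee^{2k\zeta^2}=1+o(1)$. Since $1+\rho_g^2\le(1+\alpha^2)\exp\big(\frac{2\alpha\zeta}{1+\alpha^2}+\zeta^2\big)$, the Cauchy–Schwarz inequality yields
$$\mathbb E_X(1+\rho_g^2)^k\le(1+o(1))(1+\alpha^2)^k\exp\big(12k^2\alpha^2(1-\alpha)/N^2\big).$$

The function $2^\alpha-1-\alpha^2$ vanishes at $0$ and $1$, and its second derivative is below $-1$ between them. So $1+\alpha^2\le2^\alpha(1-\alpha(1-\alpha)/4)$. As $k=o(N^2)$, the last display is at most $(1+o(1))2^{k\alpha}$, uniformly in $g$.

If the two components of $g$ have $f_1$ and $f_2$ fixed points, then $\alpha=f_1f_2/N^2\le(f_1^2+f_2^2)/(2N^2)$. It remains to bound the square of $\mathbb E\,\Lambda^{(f/N)^2}$. Here $\Lambda=2^{k/2}\le2^{-r/2}N!$, and $f$ is the number of fixed points of a uniform permutation. Each value of $f$ has probability at most $1/f!$.

- The values $f\le N^{1/3}$ contribute at most $1+o(1)$.
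- For $N^{1/3}<f\le N/10$, a term is at most $N^{f/10}/f!\le e^{-f}$.
- For $N/10<f<N$, the logarithm of a term is at most $(N-f)\ln N-(1-f^2/N^2)\ln N!\le-(N-f)(\ln N)/20$.
- The value $f=N$ contributes at most $2^{-r/2}$.

The failure probability is therefore at most $(1+2^{-r/2})^2-1+o(1)$. ∎

This pattern is not explicit, and we have no efficient encoder for it. Theorem 4 supplies both at the price of a larger redundancy, still well below the $O(N)$ of [1]–[3].

**Corollary 8.** *Fix $0<\delta<1/2$. Explicit patterns store a uniformly random bipartite graph on $N+N$ vertices, or a uniformly random graph on $N$ vertices, up to relabeling, with probability $1-o(1)$. The redundancy is $O(N^{1/2+\delta}\log N)$, adjacency takes one bit probe, and encoding takes expected polynomial time.*

*Proof.* Keep the labels of $A=\lceil N^{1/2+\delta}\rceil$ vertices, on each side in the bipartite case. Apply Theorem 4 with $r=b$ to the $(N-A)\times A$ block joining the other vertices to them. The bipartite case has two such blocks, and reordering one does not affect the other. Each block saves $\log_2N!-O(A\log N)$ bits. ∎

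## V. Nonuniform Weights

With biased weights, the labeled matrix must itself be compressed. We show that the symmetry saving can be added afterwards. This section uses the cell-probe model: the decoder's description and computation are free, and we make no claim about encoding time.

Let $G$ be $S_N$ acting on the rows of a square matrix, $S_N\times S_N$ acting on rows and columns, or $S_N$ acting on the vertex pairs of a graph. In each case at most $(2N)^n$ elements move exactly $n$ vertices, and each of them moves at least $Nn/3$ entries.

**Definition 3.** An array $X$ is *$\eta$-separated* if the following holds for every $g\in G$ that moves $n\ge1$ vertices and every map $\varphi:[q]\to[q]$. The arrays $gX$ and $\varphi(X)$ differ in at least $\eta Nn$ entries.

Suppose the entries are i.i.d. with a fixed nondegenerate law $(p_a)$. Then $X$ is $\eta$-separated with probability $1-e^{-\Omega(N)}$, for some $\eta>0$. Indeed, $g$ provides at least $Nn/9$ disjoint pairs $\{u,gu\}$. Each gives a difference with probability at least $1-\max_ap_a$, independently. A Chernoff bound and a union bound prove the claim.

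**Theorem 9.** *Fix $\eta>0$, and let $T$ be the set of all arrays with given symbol counts. Suppose a code represents every labeled array of $T$ by $s$ cells over a finite field $\mathbb F_Q$, with $s,Q\le N^{O(1)}$, and reads each entry with $t$ probes. Then another code stores every $\eta$-separated array of $T$, up to $G$, in at most $s-\log_Q|G|+3$ cells and a header of $O(\log N)$ bits. Given the header, it reads each entry with at most $2t$ probes.*

*Proof.* The construction is random binning with locally decodable bins. Let $\mathcal C$ be the given encoder, which is injective on $T$, and let $k=\lfloor\log_Q|G|\rfloor-2$. Choose the following uniformly and independently:

- a permutation $\psi$ of the array positions;
- for each address $u\in[s]$, a chain $j(u)\in[k]$ and a coefficient $\lambda_u\in\mathbb F_Q$;
- a target $y\in\mathbb F_Q^k$.

Put $\Phi(z)_j=\sum_{j(u)=j}\lambda_uz_u$. The encoder looks for $g$ such that $z^g=\mathcal C(\psi gX)$ satisfies $\Phi(z^g)=y$.

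To store such a word $z$, keep the cells with $\lambda_u=0$ as they are. In each chain, replace the other cells by the partial sums of the $\lambda_uz_u$, and omit the last sum, which equals $y_j$. Every $z_u$ is recovered from at most two stored cells. A similar use of partial sums appears in [13]. This saves $k$ cells if every chain has a nonzero coefficient. That event has probability $1-o(1)$, because $s=\Omega(N^2/\log N)$ by the count in the next paragraph.

Fix a separated $X$, and suppose $g^{-1}g'$ moves $n\ge1$ vertices. Given $\psi gX$, the array $\psi g'X$ is uniform on a subset of $T$ whose size is a product of multinomial coefficients, one for each symbol. A multinomial coefficient with total $v$ and largest part $v_1$ is at least $2^{v-v_1}$. Let $\varphi$ send each symbol to its most frequent partner. Separation then shows that the subset has at least $2^{\eta Nn}$ elements.

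At most $(sQ)^d$ words lie within distance $d$ of a given word. So, except with probability $2^{-\eta Nn/2}$, the words $z^g$ and $z^{g'}$ differ in more than
$$d=\lfloor\eta Nn/(2\log_2sQ)\rfloor=\Omega(Nn/\log N)$$
cells. If these cells meet $J$ chains, then $\Phi(z^g)=\Phi(z^{g'})$ with probability $Q^{-J}$. Note that $\Omega(N)\le k\le O(N\log N)$. There are two cases.

- If $n\ge\ln^4N$, summing over sets of missed chains gives $\mathbb EQ^{k-J}\le(1+Qe^{-d/k})^k=1+o(1)$.
- If $n<\ln^4N$, then $\Pr[J\le\sqrt N]\le k^{\sqrt N}(\sqrt N/k)^d\le2^{-\sqrt N}$, so $\mathbb EQ^{-J}\le2\cdot2^{-\sqrt N}$. For fixed $g$, only $e^{O(\log^5N)}$ elements $g'$ fall in this case.

Let $Z$ count the valid $g$, so that $\mathbb EZ=|G|Q^{-k}\ge4$. Summing the collision probabilities gives $\mathbb EZ^2\le(1+o(1))\big(\mathbb EZ+(\mathbb EZ)^2\big)$. Hence the construction works for $X$ with probability at least $1/2$.

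As in Newman's argument [14], take $\lceil N^2\log_2q\rceil+1$ independent copies. By a union bound, they can be fixed so that every separated array is served by one of them. The header names that copy. ∎

We apply this to the dictionary of Hu, Liang, Yu, Zhang and Zhou [13, Thm. 4.1]. In the cell-probe model with $\Theta(\log n)$-bit words, it stores $n$ keys from a universe of size $U\in[2n,\mathrm{poly}\,n]$ in $\log_2\binom Un+\mathrm{polylog}\,n$ bits. It answers membership queries with $O(1)$ probes in the worst case.

**Corollary 10.** *Fix $0<p<1$ and one of the three actions above. Let the $U$ entries of $X$ be i.i.d. Bernoulli$(p)$. There is a lossless code for $X$ up to $G$ with expected length at most $UH(p)-\log_2|G|+\mathrm{polylog}\,N$ bits. Each entry is read with $O(1)$ probes to $\Theta(\log N)$-bit words.*

*Proof.* Store a flag and the number $E$ of ones. An array that is not separated is written uncompressed, which adds $o(1)$ to the expected length. A separated array has $\min(E,U-E)=\Omega(N^2)$, as one sees by taking $\varphi$ constant. Apply Theorem 9 to the dictionary for the positions of the rarer symbol. Finally, $\mathbb E\log_2\binom UE=H(X\mid E)\le UH(p)$. ∎

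By Proposition 1, the redundancy is polylogarithmic. For unlabeled bipartite graphs of fixed density, this removes the $O(N)$ term of [1] and also adds local access.

## VI. Deep Neural Networks

**Theorem 11.** *Let a network have $K\ge2$ layers of $N$ nodes, with independent uniform weights in $[q]$. It can be stored losslessly, up to permutations within hidden layers, with expected length at most*
$$(K-1)N^2-(K-2)\log_qN!+O(K).$$
*The entropy is at least the sum of the first two terms. Encoding takes expected polynomial time. Inference takes $O(KN^2)$ operations and, apart from the headers, one probe per weight. It uses two activation vectors and $O(1)$ further words of $O(\log KN)$ bits.*

*Proof.* Encode the first matrix by Theorem 5, and apply its row permutation to the columns of the second matrix. This permutation is independent of the second matrix, which therefore remains uniform and independent of what came before. Continue in this way, and store the last matrix uncompressed.

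Only hidden nodes have been renamed, so the network computes the same function. Each header determines where the next matrix begins. Apply Proposition 6 layer by layer. The entropy bound is Proposition 1 with $|G|=(N!)^{K-2}$. ∎

## VII. Conclusion

For uniformly random weights, the permutation saving identified in [1] does not require entropy decoding. A fixed pattern of shared weights achieves it within a constant per layer, with one probe per weight. Separate fixed-length records cannot do so.

The saving is still of order $N\log N$ out of $N^2$, and our one-probe length bounds concern random matrices. We leave open the best redundancy of a single pattern that must accept every matrix. We also leave open whether Theorem 7 and Corollary 10 admit efficient encoders.

## Appendix

**Lemma 12.** *Let $\pi$ be uniform among the permutations that fix $F$ pointwise, and let $n=N-|F|$. Then $c(\pi)\le10n'(F)$. If $n\ge\sqrt N$, then also $\mathbb Eq^{c(\pi)}\le\exp(CbD/n)$.*

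*Proof.* Let $S=[N]\setminus F$. A cycle stays in the two columns of one bundle, and it alternates between ties and images of ties. Consider an entry at which a tie $\tau$ meets the image of a tie $\tau'\ne\tau$. There $\pi(u)=u'$, where $u\ne u'$ are either the head rows or the tail rows of $\tau'$ and $\tau$. Call $u\to u'$ a *move*. Both $u$ and $u'$ lie in $S$. A nontrivial cycle has at least two moves. Its moves have distinct sources, because the rows in a bundle are distinct.

By Lemma 3, two given rows are both head rows in at most one bundle. They are both tail rows in at most four, since each has two possible owners. Thus a move belongs to at most five cycles. Lemma 3 also shows that $u$ and $u'$ cannot both be less than $m$. So there are at most $2n'(F)$ moves, which proves the first claim.

For the second claim, let $n_B$ count the ties of bundle $B$ that have a row in $S$. Then $n_B\le D$ and $\sum_Bn_B\le3bn$.

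The $j$ moves of a cycle cut it into $j$ stretches. Each stretch consists of a tie, its image, or both, and that tie has a row in $S$. The cycle is determined by the tie and the length of each stretch, together with two binary choices: whether the first edge is an image, and in which column it ends. Hence $B$ has at most $4(2n_B)^j\le(4n_B)^j$ possible cycles with $j\ge2$ moves.

Take a maximal family of nontrivial cycles with disjoint sets of moves, and suppose it has $J$ moves in total. Then $c(\pi)\le5J$. Any $J$ prescribed moves with distinct sources occur with probability at most $1/(n)_J\le(e/n)^J$. Summing over all possible families gives
$$\mathbb Eq^{c(\pi)}\le\exp\Big(\sum_B\sum_{j\ge2}\big(4eq^5n_B/n\big)^j\Big)\le\exp\Big(C\sum_B\frac{n_B^2}{n^2}\Big)\le\exp(3CbD/n).$$
The geometric series converge because $D=o(\sqrt N)$. ∎

**Lemma 13.** *The sums in (4) satisfy $\Sigma_0=O(N^{-1/2}\log N)$ and $\Sigma_2=O(1)$.*

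*Proof.* The ties owned by position $1$ are not counted in $e(F)$, so in this proof we set $k_1=0$. The upper bound in (2) then holds for every interval in $[N]$.

Scan the positions from $N$ downward. For $i\in F$, let $s_i$ be the number of positions above $i$ that are not in $F$, and let $a_i=i+s_i-h$. Then
$$(N-h)_{|F|}=\prod_{i\in F}a_i,\qquad a_i\ge s_i+1,\qquad i\le3a_i.$$
So $q^{e(F)}/(N-h)_{|F|}$ is a product of one factor for each $i\in F$.

- If neither $i+1$ nor $i+2$ is in $F$, the factor is $1/a_i$.
- If exactly one of them is, the factor is at most $q^{(k_i+1)/2}/a_i\le Ca_i^{-1/2}$.
- If both are, call $i$ *inner*. By (2), an interval of inner points contributes at most $q\prod(i/a_i)$.

*Removing $\gamma$.* If $s_i\ge8$, then $i/a_i=1-(s_i-h)/a_i\le\exp(-3s_i/(4a_i))$. We spend a third of this exponent on $\gamma(F)$.

We have $\gamma(F)\le q^{80}$ unless $|F|\ge N-2\sqrt N$ and $n'=n'(F)\ge8$. In that case all but $6\sqrt N+2$ positions are inner. Every inner $i\in[N^{1/2+\delta/4},m)$ has $s_i\ge n'$ and $a_i\le2i$. The product of $\exp(-s_i/(4a_i))$ over these points is at most $N^{-\delta n'/40}\le q^{-10n'}$. At the cost of a constant factor, we may therefore drop $\gamma$ and replace $i/a_i$ by $\exp(-s_i/(2a_i))$ at inner points with $s_i\ge8$.

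*One run.* A *run* is a maximal interval of $F$. On a run, $s_i$ has a constant value $s$, and $a_i$ takes the values $a,a-1,\dots,a'$. All points except the top two are inner. Let $W$ be the product of the inner factors, summed over all run lengths of at least two.

If $s\ge8$, a geometric series gives $W\le1+2a/s$. If $h\le s<8$, each factor is at most $1$, so $W\le a$. Thus
$$W\le Ca/(s+1)\qquad\text{for }s\ge h.$$
Two cases remain, both with $h=2$. For $s=1$ the product telescopes to $(a-1)/a'$, so $W\le a(1+\ln a)$. For $s=0$ it telescopes to
$$\frac{a(a-1)}{a'(a'+1)}. \tag{5}$$

Call a run *attached* if exactly one position separates it from the run above, and *free* otherwise. Summed over its length, an attached run has weight at most $Ca^{-1/2}+CW/a$. This is at most $C(s+1)^{-1/2}$ if $s\ge h$, and at most $C\ln(2a)$ if $(h,s)=(2,1)$. A free run has weight $1/a$ if it is a single point. Its longer versions have total weight at most $Ca^{-3/2}W$.

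*One cluster.* A *cluster* is a free run together with the attached runs that follow it. Since $F$ is admissible, no cluster is a single point.

The value of $s$ grows by one at each attached run. So after a run with $s\ge h-1$, all sequences of attached runs have total weight at most $\sum_jC^j/\sqrt{j!}=O(1)$. The nonempty sequences have total weight $O((s+1)^{-1/2})$. Using $a\ge s+1$, the clusters that start at given values $a$ and $s\ge h$ have total weight at most
$$\frac{Ca^{-1/2}}{s+1}+\frac{C}{a\sqrt{s+1}}\le\frac{C'a^{-1/2}}{s+1}\le C'(s+1)^{-3/2}. \tag{6}$$

The clusters after the first start at distinct values $s\ge2$. Their total weight is at most $\prod_s\big(1+C'(s+1)^{-3/2}\big)=O(1)$. Hence all continuations of a run with $s\ge h-1$ have total weight $O(1)$. After a run with $(h,s)=(2,0)$, they have total weight $O(\ln2a')$.

*The first cluster.* For $h=0$, the first cluster has $a=N$. By (6),
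$$\Sigma_0\le C\sum_{s<N}\frac{N^{-1/2}}{s+1}=O(N^{-1/2}\log N).$$

For $h=2$, the first run has $a=N-2$. The values $s\ge2$ contribute $O(1)$ by (6). The value $s=1$ contributes $O(1/a+a^{-1/2}\ln a)$. If $s=0$, the run starts at position $N$. A single point then contributes $O(N^{-1}\ln N)$. For longer runs, positions $N$ and $N-1$ own no ties, so their factors multiply to exactly $1/(a(a-1))$. By (5), these runs contribute at most
$$C\sum_{a'\ge1}\frac{\ln(2a')}{a'(a'+1)}=O(1).$$
Therefore $\Sigma_2=O(1)$. ∎
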